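\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Sp}{{\mathbb S}^{n-1}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Recovery from one sub-level set]{Recovery of the Bilateral Minimal Time Function from One Sub-level Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how far a differential inclusion in $\R^n$, $n\ge2$, is determined by a single sub-level set $\{T\le r\}$ of its bilateral minimal time function. Suppose that the velocity sets are $L$-Lipschitz, uniformly smooth and uniformly convex, with the origin in their interior, and that $Lr$ is small. We prove that every other inclusion with the same sub-level set lies within Hausdorff distance $C(Lr)^{2/3}$ of the given one. We show that uniqueness can fail and that the exponent $2/3$ is sharp, whereas uniqueness holds among control-affine systems with a fixed control set. Finally, we classify the constant polyhedral dynamics which are determined by one sub-level set.
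\end{abstract}
\maketitle

\section{Introduction}
Let $n\ge 2$ and let $F:\R^n\rightrightarrows\R^n$ have compact convex values. The control system studied in this paper is
\begin{equation}\label{DI}
\dot x(t)\in F(x(t)),\qquad \text{a.e. } t>0 .
\end{equation}
Its bilateral minimal time function $T_F$ assigns to a pair $(\alpha,\beta)$ the least time needed to go from $\alpha$ to $\beta$ along a solution of (\ref{DI}), and the value $+\infty$ when this is impossible. The function goes back to Clarke and Nour \cite{CN}, and its regularity and proximal subgradients were investigated in \cite{N06,N13}. Nguyen \cite{Ng} expressed the Fr\'echet normals to its epigraph through the Hamiltonian $H_F(x,p):=\max_{v\in F(x)}\la p,v\ra$ and the Fr\'echet normals to the sub-level sets
$$\RR_F(r):=\{(\alpha,\beta)\in\R^n\times\R^n:\ T_F(\alpha,\beta)\le r\}.$$
Thus, when $F$ is known, one sub-level set carries all the first order information on $T_F$ at that level.

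Here we suppose that $F$ is \textit{not} known. We are told, for one value of $r$, which journeys can be completed within time $r$, and we ask how much of $F$ and $T_F$ can be recovered. Composing the relation $\RR_F(r)$ with itself gives $T_F$ up to an error $r$. On the real line this order cannot be improved: the velocity sets $[-g(x),g(x)]$ have the same sub-level set for all positive $r$-periodic $g$ with harmonic mean $1$. Oscillations at the scale $r$ are invisible.

Our main result, Theorem \ref{main}, together with Theorem \ref{sharp}, determines how large the invisible oscillations can be when $n\ge2$. Let $F$ be $L$-Lipschitz, with uniformly smooth and uniformly convex values containing a ball around the origin, and let $Lr$ be small. Let $G$ be any multifunction satisfying the standing assumptions of \cite{Ng}. No bound on its Lipschitz constant, no curvature condition and no controllability are required of $G$. We prove that $\RR_G(r)=\RR_F(r)$ implies
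$$\sup_x d_H(F(x),G(x))\le C(Lr)^{2/3},\qquad \sup|T_F-T_G|\le Cr(Lr)^{2/3},$$
where $d_H$ is the Hausdorff distance. Both orders are attained, for all small $r$, by one fixed $F$ with ellipsoidal values. On the other hand, $G=F$ if $F$ is constant, or if both systems are control-affine with the same control set and $Lr$ is small enough (Theorem \ref{unique}). The curvature assumption on $F$ cannot be dropped. Theorem \ref{poly} classifies the polytopes which, as constant dynamics, are determined by one sub-level set. The regular octahedron is one of them, while no polygon is.

To our knowledge, the question has not been considered for control systems. The closest earlier results concern Aleksandrov's problem of whether a map preserving one distance is an isometry. See \cite{BQ} for Euclidean spaces, \cite{MS} and its references for Riemannian manifolds, and \cite{BBGLW} for bijections of a normed space which preserve the integer part of the distance. There the two geometries being compared are isometric copies of each other. Here the second one is arbitrary, and the answer is different. Finsler metrics are also known to be flexible when boundary distances are prescribed \cite{BI}.

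The starting point of the proof is the following identity from \cite{Ng}: if $(-\xi,\eta)$ is a Fr\'echet normal to $\RR_F(t)$ at $(\alpha,\beta)$, then
$$H_F(\alpha,\xi)=H_F(\beta,\eta).$$
If two systems share the set $\RR_F(r)$, then the quotient $H_G/H_F$ takes the same value at both ends of each normal, at all levels $t=kr$ with $k$ a positive integer. We join nearby points by going forward and backward for such a time $t$, turning the normal by an angle $\sigma$. This covers a ball of radius comparable to $r$ if $t\sigma^2\gtrsim r$, and the normals stay under control if $Lt\lesssim\sigma$. The two conditions meet at $\sigma=(Lr)^{1/3}$. The same scales occur in the examples of Smith and Sogge \cite{SS} for the wave equation with Lipschitz coefficients, and we borrow their thin focusing tubes to prove sharpness. We combine them with a standard way of deforming a Finsler metric, namely composition with a homogeneous canonical transformation (see, e.g., \cite{AB}).

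Section 2 fixes the notation and the assumptions and collects the known results that we need. The new results are stated and proved in Section 3.

\section{Preliminaries}
\subsection{Notations and basic facts}
We refer to \cite{AC,CLSW} for background. The Euclidean norm and inner product are $|\cdot|$ and $\la\cdot,\cdot\ra$, open and closed balls are $B(x,\rho)$ and $\bar B(x,\rho)$, and $\Sp$ is the unit sphere. For $p\ne0$ we put $\hat p:=p/|p|$. The support function of a compact convex set $K$ is $h_K(p):=\max_{v\in K}\la p,v\ra$. Wherever $\nabla h_K(p)$ exists, it is the point at which the maximum is attained. Moreover, $d_H(K,K')=\max_{\Sp}|h_K-h_{K'}|$.

Let $S$ be a closed set and $z\in S$. The \textit{Fr\'echet normal cone} $\widehat N_S(z)$ consists of the vectors $\zeta$ with $\la\zeta,z'-z\ra\le o(|z'-z|)$ as $S\ni z'\to z$. By projecting exterior points onto $S$, one sees that every boundary point of $S$ is a limit of boundary points which have a nonzero Fr\'echet normal.

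If $f$ is Lipschitz on an open ball and $\la\nabla f,u\ra\ge m$ almost everywhere, then $f(z+su)-f(z)\ge ms$ whenever $s\ge0$ and both points lie in the ball. This follows from Fubini's theorem and continuity.

\subsection{The bilateral minimal time function}
We use the following assumptions on a multifunction $F$. The first three are those of \cite{Ng}.
\begin{itemize}
\item[(F1)] The values of $F$ are nonempty, compact and convex.
\item[(F2)] $F$ is locally Lipschitz with respect to $d_H$.
\item[(F3)] For some $\gamma>0$, one has $F(x)\subset\bar B(0,\gamma(1+|x|))$ for all $x$.
\item[(F4)] For some $L\ge0$, one has $d_H(F(x),F(y))\le L|x-y|$ for all $x,y$.
\item[(F5)] There are $0<a\le b$ such that $\bar B(0,a)\subset F(x)\subset\bar B(0,b)$ for all $x$, and
$$\bar B(v-ap,a)\subset F(x)\subset\bar B(v-bp,b)$$
whenever $p\in\Sp$ and $v$ maximizes $\la p,\cdot\ra$ on $F(x)$.
\end{itemize}
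For example, (F5) holds for ellipsoids whose semi-axes stay between two positive constants and which contain a fixed ball around the origin.

Under (F1)--(F3), the infimum defining $T_F(\alpha,\beta)$ is attained when it is finite, and $T_F$ satisfies the triangle inequality \cite{N06}. Cutting and concatenating trajectories shows that $\RR_F(kr)$ is the $k$-fold composition of the relation $\RR_F(r)$. Hence
\begin{equation}\label{mult}
\RR_G(r)=\RR_F(r)\quad\Longrightarrow\quad \RR_G(kr)=\RR_F(kr),\qquad k=1,2,\dots
\end{equation}
Under (F5) we have $|\beta-\alpha|/b\le T_F(\alpha,\beta)\le|\beta-\alpha|/a$, and so $T_F$ is Lipschitz with constant $2/a$.

\begin{Theorem}[{\cite[Proposition 3.2 and Theorem 3.3]{Ng}}]\label{Ng}
Assume (F1)--(F3) and let $0<t=T_F(\alpha,\beta)<+\infty$.
\begin{itemize}
\item[(i)] If $(-\xi,\eta)\in\widehat N_{\RR_F(t)}(\alpha,\beta)$, then $H_F(\alpha,\xi)=H_F(\beta,\eta)$.
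\item[(ii)] If $T_F$ is differentiable at $(\alpha,\beta)$ with gradient $(-\xi,\eta)$, then this vector belongs to $\widehat N_{\RR_F(t)}(\alpha,\beta)$ and $H_F(\alpha,\xi)=H_F(\beta,\eta)=1$.
\end{itemize}
\end{Theorem}
Part (i) remains true if $0<T_F(\alpha,\beta)\le t$, because enlarging a set shrinks its normal cone.

We need two classical existence results. The first is the existence theorem for upper semicontinuous inclusions with convex values, applied to the set of maximizing velocities. The second is Filippov's theorem.

\begin{Theorem}[{\cite[Chapter 2]{AC}}]\label{exist}
Assume (F1)--(F3).
\begin{itemize}
\item[(i)] If $p:[0,t]\times\R^n\to\R^n$ is continuous, then from every point there starts a trajectory of $F$ with $\la p(s,x(s)),\dot x(s)\ra=H_F(x(s),p(s,x(s)))$ a.e. on $[0,t]$.
\item[(ii)] Assume also (F4). If $y(\cdot)$ is absolutely continuous and $\mathrm{dist}(\dot y,F(y))\le L\rho$ a.e. on $[0,t]$, then some trajectory of $F$ satisfies $x(0)=y(0)$ and $|x(t)-y(t)|\le(e^{Lt}-1)\rho$.
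\end{itemize}
\end{Theorem}

Under (F5), the maximizer of $\la p,\cdot\ra$ on $F(x)$ is unique for $p\in\Sp$. We denote it by $V(x,p)$.

\begin{Lemma}\label{conv}
Assume (F1)--(F5). Let $p,p'\in\Sp$, $v=V(x,p)$ and $v'=V(x,p')$.
\begin{itemize}
\item[(i)] $|v-w|^2\le2b\la p,v-w\ra$ for all $w\in F(x)$.
\item[(ii)] $\la p-p',v-v'\ra\ge a|p-p'|^2$ and $|v-v'|\le b|p-p'|$.
\item[(iii)] If $w$ maximizes $\la p,\cdot\ra$ on a compact convex set $K$ and $d=d_H(K,F(x))$, then $|w-v|\le d+2\sqrt{bd}$. In particular, $|V(x,p)-V(y,p)|\le3\sqrt{bL|x-y|}$.
\end{itemize}
\end{Lemma}
\begin{proof}
Part (i) is the inequality $|w-v+bp|^2\le b^2$. Since $v'-ap'+ap\in F(x)$, we have $\la p,v-v'\ra\ge a|p-p'|^2/2$. By (i), also $\la p,v-v'\ra\ge|v-v'|^2/(2b)$. Exchanging $p$ and $p'$ and adding, we obtain (ii). For (iii), take $w'\in F(x)$ with $|w-w'|\le d$. Then $\la p,v-w'\ra\le2d$, so $|v-w'|\le2\sqrt{bd}$ by (i). For $K=F(y)$ one has $d\le\min\{b,L|x-y|\}$, which gives the last assertion.
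\end{proof}

\section{Recovery of the bilateral minimal time function from one sub-level set}
Until the end of the proof of Theorem \ref{unique}, $F$ satisfies (F1)--(F5), we write $T=T_F$ and $\RR=\RR_F$, and $c,C$ denote small and large positive constants which depend only on $a$ and $b$. Their values may change from line to line.

Since $F$ is only Lipschitz, there is no Hamiltonian flow. The first two lemmas provide a substitute. Let $z=(\alpha,\beta)$ and $t=T(z)>0$. We say that $p\in\Sp$ is \textit{adapted} to $z$ if some trajectory of $F$ with $x(0)=\alpha$ and $x(t)=\beta$ satisfies
\begin{equation}\label{adapt}
\int_0^t|\dot x(s)-V(x(s),p)|\,ds\le4bLt^2 .
\end{equation}

\begin{Lemma}\label{normal}
Let $t>0$ and $Lt\le1$.
\begin{itemize}
\item[(i)] If $T(z)=t$ and $0\ne(-\xi,\eta)\in\widehat N_{\RR(t)}(z)$, then $|\xi-\eta|\le2Lt|\eta|$ and $\hat\eta$ is adapted to $z$.
\item[(ii)] For all $\alpha\in\R^n$ and $p\in\Sp$ there is $\beta$ such that $T(\alpha,\beta)=t$ and $p$ is adapted to $(\alpha,\beta)$.
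\end{itemize}
\end{Lemma}
\begin{proof}
(i) Let $x(\cdot)$ be an optimal trajectory for $z=(\alpha,\beta)$. Take $e\in\R^n$ and a measurable selection $w(s)\in F(x(s))$, and put $m:=|e|+\int_0^t|w-\dot x|$. For $0<\varepsilon<1$ let
$$y_\varepsilon(s):=x(s)+\varepsilon e+\varepsilon\int_0^s(w-\dot x).$$
By convexity $\dot y_\varepsilon(s)\in F(x(s))$, so $\mathrm{dist}(\dot y_\varepsilon,F(y_\varepsilon))\le L\varepsilon m$. Theorem \ref{exist}(ii) gives a point $\beta_\varepsilon$ with $(\alpha+\varepsilon e,\beta_\varepsilon)\in\RR(t)$ and $|\beta_\varepsilon-y_\varepsilon(t)|\le2Lt\varepsilon m$. We test the normal against this pair, divide by $\varepsilon$ and let $\varepsilon\to0+$. This yields
\begin{equation}\label{var}
\la\eta-\xi,e\ra+\int_0^t\la\eta,w-\dot x\ra\,ds\le2Lt|\eta|\,m .
\end{equation}
The choice $w=\dot x$ gives $|\xi-\eta|\le2Lt|\eta|$, and hence $\eta\ne0$. Next choose $e=0$ and $w(s)=V(x(s),\hat\eta)$. By Lemma \ref{conv}(i),
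$$\frac{m^2}{t}\le\int_0^t|w-\dot x|^2ds\le4bLt\,m,$$
which is (\ref{adapt}).

(ii) Let $\beta$ maximize $\la p,\cdot\ra$ on the compact set $\{T(\alpha,\cdot)\le t\}$. By continuity, $T(\alpha,\beta)=t$. The same construction gives (\ref{var}) with $e=0$ and $\eta=p$, and we conclude as before.
\end{proof}

\begin{Lemma}\label{twist}
For $i=1,2$, let $p_i$ be adapted to $z_i=(\alpha_i,\beta_i)$, where $t_i:=T(z_i)\in[t/2,2t]$. Then
\begin{equation}\label{tw1}
|p_1-p_2|\le C\left(|z_1-z_2|/t+Lt\right).
\end{equation}
If $\alpha_1=\alpha_2$ and $t_1=t_2$, then also
\begin{equation}\label{tw2}
|\beta_1-\beta_2|\le Ct\left(|p_1-p_2|+Lt\right).
\end{equation}
\end{Lemma}
\begin{proof}
We may assume $t_1\le t_2$. Let $x_1,x_2$ be the trajectories in (\ref{adapt}). On $[0,t_1]$ put $\Delta:=x_1-x_2$, $D:=\max|\Delta|$ and $\theta:=|p_1-p_2|$, and write
$$\dot\Delta=V(x_1,p_1)-V(x_1,p_2)+\varrho .$$
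By (\ref{adapt}) and Lemma \ref{conv}(iii), for every $\varepsilon\in(0,1)$,
\begin{equation}\label{err}
\int_0^{t_1}|\varrho|\le32bLt^2+6t\sqrt{bLD}\le\varepsilon D+C\varepsilon^{-1}Lt^2 .
\end{equation}
Taking $\varepsilon=1/2$ and using the second inequality of Lemma \ref{conv}(ii), we get
\begin{equation}\label{D}
D\le C\left(|\Delta(0)|+t\theta+Lt^2\right).
\end{equation}
This proves (\ref{tw2}). Now take the inner product of $\dot\Delta$ with $p_1-p_2$ and integrate. The first inequality of Lemma \ref{conv}(ii) and (\ref{err}) give
$$at\theta/2\le|\Delta(0)|+|\Delta(t_1)|+\varepsilon D+C\varepsilon^{-1}Lt^2 .$$
Here $|\Delta(t_1)|\le|\beta_1-\beta_2|+b(t_2-t_1)\le C|z_1-z_2|$. Insert (\ref{D}) and choose $\varepsilon$, depending only on $a$ and $b$, so small that the term in $t\theta$ is absorbed by the left-hand side. We obtain (\ref{tw1}).
\end{proof}

The next proposition is the geometric part of the argument, and it is where $n\ge2$ is used. It connects all points of a ball of radius $br$ to one common point through pairs whose normals are almost parallel.

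\begin{Proposition}\label{chain}
Let $0<\sigma\le c$, $r>0$, $Lr\le\sigma^3$ and $t:=\lceil\sigma^{-2}\rceil r$. For all $x_0\in\R^n$ and $p_0\in\Sp$ there is $y\in\bar B(x_0,t)$ with the following property. For each $x\in\bar B(x_0,br)$ there is a point $\beta$ such that both $(x,\beta)$ and $(y,\beta)$ are limits of pairs $z$ with $T(z)=t$ at which $\RR(t)$ has a Fr\'echet normal $(-\xi,\eta)$ satisfying
$$\xi\ne0,\qquad\eta\ne0,\qquad|\hat\xi-p_0|+|\hat\eta-p_0|\le C\sigma .$$
\end{Proposition}
\begin{proof}
Note that $r\le\sigma^2t$ and $Lt\le2\sigma$. Suppose that $T(\bar z)=t$, that $p$ is adapted to $\bar z$ and that $|z-\bar z|\le at/4$. Then $T(z)\in[t/2,2t]$. By Lemma \ref{normal}(i) and (\ref{tw1}), every nonzero $(-\xi,\eta)\in\widehat N_{\RR(T(z))}(z)$ has $\xi,\eta\neq0$ and
\begin{equation}\label{star}
|\hat\xi-p|+|\hat\eta-p|\le C_1\left(|z-\bar z|/t+\sigma\right),
\end{equation}
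where $C_1=C_1(a,b)$. By Theorem \ref{Ng}(ii), this applies to $(-\xi,\eta)=\nabla T(z)$ whenever the gradient exists, and in that case $|\xi|,|\eta|\ge1/b$.

Choose a unit vector $e\perp p_0$ and set
$$y:=x_0+\sigma te,\qquad\delta:=(8C_1+b+1)\sigma,\qquad p^\pm:=\sqrt{1-\delta^2}\,p_0\pm\delta e .$$
Fix $x\in\bar B(x_0,br)$. By Lemma \ref{normal}(ii) there are points $\beta^\pm$ such that $T(x,\beta^\pm)=t$ and $p^\pm$ is adapted to $(x,\beta^\pm)$.

The vector $u:=(y-x)/(\sigma t)$ satisfies $|u-e|\le b\sigma\le1$. Thus the ball $B((x,\beta^\pm),3\sigma t)$ contains $(y,\beta^\pm)$. Almost everywhere on this ball, (\ref{star}) gives $|\hat\xi-p^\pm|\le4C_1\sigma$ for $\xi=-\nabla_\alpha T$, and therefore
$$\pm\la\hat\xi,u\ra\ge\delta-b\sigma-8C_1\sigma=\sigma .$$
Hence $\pm\la\nabla_\alpha T,u\ra\le-\sigma/b$ there, and it follows that
\begin{equation}\label{signs}
T(y,\beta^+)<t<T(y,\beta^-).
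\end{equation}

We now join $\beta^+$ to $\beta^-$ by a short path on which $T(x,\cdot)=t$. By (\ref{star}), there is $c_1=c_1(a,b)>0$ such that, for small $\sigma$,
\begin{equation}\label{mono}
\la\nabla_\beta T,p_0\ra\ge\frac1{2b}\qquad\text{a.e. on }B((x,\beta^+),c_1t).
\end{equation}
By (\ref{tw2}), $|\beta^+-\beta^-|\le C\sigma t$. Thus $|T(x,\gamma)-t|\le C\sigma t$ for $\gamma$ in the segment $[\beta^+,\beta^-]$. If $\sigma$ is small, (\ref{mono}) shows that there is a unique number $s(\gamma)$ with $|s(\gamma)|\le c_1t/2$ and $T(x,\gamma+s(\gamma)p_0)=t$. It also shows that $|s(\gamma)|\le C\sigma t$, that $s(\cdot)$ is continuous and that $s(\beta^\pm)=0$. By (\ref{signs}) and the intermediate value theorem, the path $\gamma\mapsto\gamma+s(\gamma)p_0$ contains a point $\beta$ with
$$T(x,\beta)=T(y,\beta)=t .$$
Both pairs lie within $C\sigma t$ of $(x,\beta^+)$. By (\ref{mono}) they are boundary points of $\RR(t)$, so they are limits of boundary points having nonzero Fr\'echet normals. At such points $T=t$. We conclude by applying (\ref{star}) with $\bar z=(x,\beta^+)$ and $p=p^+$.
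\end{proof}

From now on we compare $F$ with a second multifunction $G$ such that
\begin{equation}\label{same}
G\text{ satisfies (F1)--(F3)}\qquad\text{and}\qquad\RR_G(r)=\RR_F(r).
\end{equation}
We first show that the two Hamiltonians agree somewhere near any given point and direction.

\begin{Lemma}\label{zero}
Assume (\ref{same}) and $Lr\le1/4$. For all $x_0\in\R^n$ and $p_0\in\Sp$, the function $H_G-H_F$ has a zero in $\bar B(x_0,br)\times\bar B(p_0,2Lr)$.
\end{Lemma}
\begin{proof}
Suppose not. The set in question is compact and connected, so we can label the two systems $F_1,F_2$ in such a way that $H_{F_2}-H_{F_1}\ge m>0$ on it. Up to time $r$, the trajectories of both systems starting at $x_0$ stay in
$$A:=\{\beta:(x_0,\beta)\in\RR(r)\}\subset\bar B(x_0,br).$$
Let $\beta$ maximize $\la p_0,\cdot\ra$ on $A$. Then $\beta\ne x_0$, and some trajectory $x(\cdot)$ of $F_1$ goes from $x_0$ to $\beta$ in a time $r'\in(0,r]$. For $\varepsilon>0$ put
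$$\psi(s,y):=\la p_0,y-x(s)\ra-2L(r'-s)\sqrt{|y-x(s)|^2+\varepsilon^2},\qquad p(s,y):=\nabla_y\psi(s,y).$$
Then $p(s,y)\in\bar B(p_0,2Lr)$. Let $y(\cdot)$ be the trajectory of $F_2$ from $x_0$ given by Theorem \ref{exist}(i). With $p=p(s,y(s))$ we have, almost everywhere,
$$\frac{d}{ds}\psi(s,y(s))\ge H_{F_2}(y(s),p)-H_{F_1}(x(s),p)+2L|y(s)-x(s)|\ge m .$$
The last inequality holds because one of the two Hamiltonians is $H_F$, and $H_F(\cdot,p)$ is $2L$-Lipschitz. Since $y(r')\in A$, integration gives
$$0\ge\la p_0,y(r')-\beta\ra\ge mr'-2Lr'\varepsilon .$$
This is false for small $\varepsilon$.
\end{proof}

Let $d(x):=d_H(F(x),G(x))$, and let $\lambda(x)$ be the Lipschitz constant of the function $p\mapsto H_G(x,p)-H_F(x,p)$ on $\R^n$. The gradient of this function is almost everywhere the difference of the two maximizers. Hence Lemma \ref{conv}(iii) gives
\begin{equation}\label{interp}
d(x)\le\lambda(x)\le d(x)+2\sqrt{b\,d(x)} .
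\end{equation}
The following estimate says that an invisible perturbation must oscillate rapidly in the variable $p$.

\begin{Proposition}\label{key}
Assume (\ref{same}), and let $0<\sigma\le c$ and $Lr\le\sigma^3$. Then, for all $x_0\in\R^n$,
$$d(x_0)\le C\sigma\,\sup\{\lambda(x):\ |x-x_0|\le Cr\sigma^{-2}\}.$$
\end{Proposition}
\begin{proof}
Let $\Lambda$ denote the supremum, and put $q:=H_G/H_F-1$. This function is continuous for $p\ne0$ and positively homogeneous of degree $0$ in $p$. Since $d\le\lambda$,
\begin{equation}\label{qlip}
|q(x,p)-q(x,p')|\le C\lambda(x)|p-p'|,\qquad p,p'\in\Sp .
\end{equation}
Fix $p_0\in\Sp$, and let $t$ and $y$ be as in Proposition \ref{chain}. By (\ref{mult}), $\RR_G(t)=\RR(t)$. Applying Theorem \ref{Ng}(i) to both systems and dividing, we find that
\begin{equation}\label{qinv}
q(\alpha,\hat\xi)=q(\beta,\hat\eta)
\end{equation}
whenever $T(\alpha,\beta)=t$, $(-\xi,\eta)\in\widehat N_{\RR(t)}(\alpha,\beta)$ and $\xi,\eta\ne0$.

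Let $x\in\bar B(x_0,br)$ and let $\beta$ be given by Proposition \ref{chain}. The points $x,y,\beta$ lie within $Cr\sigma^{-2}$ of $x_0$. Passing to the limit in (\ref{qinv}), we obtain unit vectors $\xi,\eta$ within $C\sigma$ of $p_0$ such that $q(x,\xi)=q(\beta,\eta)$. By (\ref{qlip}), $|q(x,p_0)-q(\beta,p_0)|\le C\sigma\Lambda$. The same holds with $y$ in place of $x$. Hence
$$|q(x,p_0)-q(y,p_0)|\le C\sigma\Lambda\qquad\text{for all }x\in\bar B(x_0,br).$$
By Lemma \ref{zero} and (\ref{qlip}), some point $x$ of this ball satisfies $|q(x,p_0)|\le CLr\Lambda\le C\sigma\Lambda$. Therefore $|q(x_0,p_0)|\le C\sigma\Lambda$. As $p_0$ is arbitrary and $H_F(x_0,p_0)\le b$, the proof is complete.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
There are $c,C>0$, depending only on $a$ and $b$, with the following property. Let $F$ satisfy (F1)--(F5) and let $G$ satisfy (F1)--(F3). If $\RR_G(r)=\RR_F(r)$ for one $r>0$ with $Lr\le c$, then
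$$\sup_{x\in\R^n}d_H(F(x),G(x))\le C(Lr)^{2/3}\qquad\text{and}\qquad|T_G-T_F|\le C(Lr)^{2/3}\min\{T_F,r\}.$$
In particular, if $F$ is constant, then $G=F$, whatever the value of $r$.
\end{Theorem}
\begin{proof}
Let $\sigma>0$ be small with $Lr\le\sigma^3$. Fix $x_0$ and put $M(\rho):=\sup_{\bar B(x_0,\rho)}d$. By Proposition \ref{key} and (\ref{interp}), with $R=Cr\sigma^{-2}$,
$$M(\rho)\le C\sigma\left(M(\rho+R)+\sqrt{M(\rho+R)}\right)\le\frac12M(\rho+R)+C\sigma^2,\qquad\rho\ge0 .$$
Iterating, we get $d(x_0)\le2^{-j}M(jR)+2C\sigma^2$ for all $j$. By (F3), $M$ grows at most linearly, so $d(x_0)\le2C\sigma^2$. Letting $\sigma$ decrease to $(Lr)^{1/3}$ proves the first estimate.

Put $\varepsilon:=\sup d/a$. We may assume $\varepsilon\le1/2$. Comparing support functions gives $(1-\varepsilon)F(x)\subset G(x)\subset(1+\varepsilon)F(x)$, and thus
$$\frac{T_F}{1+\varepsilon}\le T_G\le\frac{T_F}{1-\varepsilon}.$$
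In particular $|T_G-T_F|\le2\varepsilon T_F$. Write $T_F(\alpha,\beta)=kr+s$ with $k\ge0$ an integer and $0\le s<r$. Cutting an optimal trajectory at time $kr$ and using (\ref{mult}), we obtain
$$T_G(\alpha,\beta)\le kr+(1+2\varepsilon)s\le T_F(\alpha,\beta)+2\varepsilon r .$$
The same argument applies with $F$ and $G$ exchanged. This proves the second estimate.
\end{proof}

Proposition \ref{key} gives exact uniqueness in any class which excludes rapid oscillations in $p$. Part (ii) below covers the control-affine systems $\dot x=f(x)+g(x)u$, $u\in U$, where both the drift $f$ and the invertible matrix $g$ are unknown.

\begin{Theorem}\label{unique}
Let $F$ satisfy (F1)--(F5) and assume (\ref{same}). Then $G=F$ in each of the following cases.
\begin{itemize}
\item[(i)] $\sup\lambda\le N\sup d$ for some $N\ge1$ with $N^3Lr\le c$.
\item[(ii)] All values of $F$ and $G$ are images of one convex body $U\subset\R^n$ under invertible affine maps, and $Lr\le c_U$, where $c_U>0$ depends only on $U$, $a$ and $b$.
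\end{itemize}
\end{Theorem}
\begin{proof}
(i) By Theorem \ref{main}, $\sup d<+\infty$. Proposition \ref{key}, with $\sigma$ a small multiple of $1/N$, gives $\sup d\le\frac12\sup d$.

(ii) Replacing $U$ by a fixed affine image, we may assume that $U$ satisfies the conditions in (F5). Let $V(p)$ be the maximizer of $\la p,\cdot\ra$ on $U$. We claim that there are $N,d_0>0$ such that every affine image $U'$ of $U$ with $d_H(U',U)\le d_0$ satisfies
\begin{equation}\label{bern}
\mathrm{Lip}(h_{U'}-h_U)\le N\,d_H(U',U).
\end{equation}
Otherwise there are images $U_j=\gamma_jU$ with $0<d_j:=d_H(U_j,U)\to0$ and $\mathrm{Lip}(h_{U_j}-h_U)/d_j\to\infty$. The affine maps $\gamma_j$ are bounded, so a subsequence converges to an element of the closed group $\Gamma$ of affine symmetries of $U$. Let $\mathfrak m$ be a linear complement of the Lie algebra of $\Gamma$ in the space of affine vector fields. After multiplying $\gamma_j$ on the right by elements of $\Gamma$, we may assume that $\gamma_j=\exp X_j$, where $0\ne X_j\in\mathfrak m$, $X_j\to0$ and $X_j/|X_j|\to X\in\mathfrak m$. Writing $\gamma_jv=A_jv+w_j$, we have
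$$h_{U_j}(p)=\la p,w_j\ra+h_U(A_j^{\top}p).$$
Since $\nabla h_U(p)=V(\hat p)$, and $V$ is Lipschitz by Lemma \ref{conv}(ii), it follows that
$$\mathrm{Lip}(h_{U_j}-h_U)=O(|X_j|),\qquad\frac{h_{U_j}(p)-h_U(p)}{|X_j|}\to\la p,X(V(p))\ra\quad(p\in\Sp).$$
The first relation forces $d_j=o(|X_j|)$, so the limit in the second is zero. Thus $X$ is tangent to the $C^1$ hypersurface bounding $U$, and its flow preserves $U$. Hence $X$ lies in the Lie algebra of $\Gamma$. This contradicts $0\ne X\in\mathfrak m$ and proves (\ref{bern}).

Now write $F(x)=\gamma U$ and $G(x)=\gamma U'$, and let $A$ be the linear part of $\gamma$. By (F5), $A$ and $A^{-1}$ have norm at most $b/a$. Moreover, $(H_G-H_F)(x,p)=(h_{U'}-h_U)(A^\top p)$. If $Lr$ is small, Theorem \ref{main} gives $d_H(U',U)\le d_0$, and (\ref{bern}) gives $\lambda(x)\le N(b/a)^2d(x)$. We conclude by (i).
\end{proof}

The next theorem shows that uniqueness fails in general, and that neither exponent in Theorem \ref{main} can be improved.

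\begin{Theorem}\label{sharp}
For every $n\ge2$ there are $c,r_0>0$ and a multifunction $F$ satisfying (F1)--(F5), whose values are ellipsoids centered at the origin, with the following property. For each $r\in(0,r_0]$ there is $G$ satisfying (F1)--(F3), and (F5) with $a=1/2$ and $b=2$, such that
$$\RR_G(r)=\RR_F(r),\qquad\sup_xd_H(F(x),G(x))\ge c\,r^{2/3},\qquad\sup|T_F-T_G|\ge c\,r^{5/3}.$$
\end{Theorem}
\begin{proof}
\textbf{Step 1.} \textit{A model near a great circle.} Write $x=(s,y)$ and $p=(\mu,\nu)$ in $\R\times\R^{n-1}$. For $|y|<1$ put $Z:=\sqrt{1-|y|^2}\,e^{is}$. The map $x\mapsto(Z,y)$ is a local diffeomorphism into the unit sphere of $\mathbb C\times\R^{n-1}$. The unit balls of the pulled back metric are ellipsoids with support function
$$H_0(y,p)=\left(\frac{\mu^2}{1-|y|^2}+|\nu|^2-\la y,\nu\ra^2\right)^{1/2}.$$
The Hamiltonian flow $\phi^t$ of $H_0$ is the geodesic flow with unit speed. Along it, $\mu$ is constant, $\ddot y=-y$ and $\ddot Z=-Z$. Thus $E:=|y|^2+|\dot y|^2$ is constant, and $Z-i\dot Z$ rotates with angular velocity $1$. For $\mu>0$, an argument of $Z-i\dot Z$ is
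$$\tau:=s+\arctan\frac{\la y,\dot y\ra}{(1-|y|^2)(1+\dot s)} .$$
We regard $E$ and $\tau$ as functions of $(x,p)$ through $(\dot s,\dot y)=\nabla_pH_0$, and we put $u:=\nu/\mu$. For a small $E_0>0$, the set $\Omega:=\{\mu>0,\ E<E_0\}$ is invariant under $\phi^t$, and on it
$$|y|+|u|\le C\sqrt E,\qquad E\circ\phi^t=E,\qquad\tau\circ\phi^t=\tau+t .$$
Both $E$ and $\tau-s$ are smooth functions of $(y,u)$ alone, and both are $O(|y|^2+|u|^2)$.

\textbf{Step 2.} \textit{The perturbation.} Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For small $\sigma>0$ define on $\Omega$
$$Q:=\frac{\sigma^4}{2\pi}H_0\,\chi(E/\sigma^2)\sin(2\pi\tau/\sigma^2),\qquad m:=\chi(E/\sigma^2)\cos(2\pi\tau/\sigma^2),$$
and extend both functions by zero. Introduce the variables $(S,Y,W):=(s/\sigma^2,y/\sigma,u/\sigma)$. By Step 1, $Q=\mu\sigma^4k$, where $k$ and $m$ are functions of $(S,Y,W)$ which are supported in $|Y|+|W|\le C$ and whose derivatives of each order are bounded uniformly in $\sigma$. Hamilton's equations for $Q$ read
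\begin{equation}\label{flow}
S'=\sigma^2(k-\la W,k_W\ra),\quad Y'=\sigma^2k_W,\quad W'=\sigma^2(k_SW-k_Y),\quad\mu'=-\sigma^2k_S\,\mu .
\end{equation}
Hence the flow $\Psi^\varepsilon$ of $Q$ is complete. It commutes with positive dilations of $p$, and it is the identity outside $\{\mu>0,\ E\le\sigma^2\}$. Since $Q\circ\phi^{\sigma^2}=Q$, it also commutes with $\phi^{\sigma^2}$.

For $0<\varepsilon\le1$ put $H_1:=H_0\circ\Psi^\varepsilon$. This function is positively homogeneous of degree $1$ in $p$, and it equals $H_0$ for $|y|\ge\sigma$. Its Hamiltonian flow is $\Psi^{-\varepsilon}\circ\phi^t\circ\Psi^\varepsilon$. Therefore \textit{the flows of $H_0$ and $H_1$ coincide at time $\sigma^2$}.

The derivative of $Q$ along $\phi^t$ is $\sigma^2H_0m$, so the derivative of $H_0$ along $\Psi^\varepsilon$ is $-\sigma^2H_0m$. Consequently
\begin{equation}\label{H1}
H_1=H_0\exp(-\varepsilon\sigma^2f),\qquad f:=\int_0^1m\circ\Psi^{\varepsilon\vartheta}\,d\vartheta .
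\end{equation}
By (\ref{flow}), $|f-m|\le C\sigma^2$, and the derivatives of $f$ in $(S,Y,W)$ up to order two are bounded uniformly in $\sigma$ and $\varepsilon$. On $|p|=1$, each derivative in $p$ costs a factor at most $C/\sigma$. So $H_1-H_0$ and its first two derivatives in $p$ are $O(\varepsilon)$ there.

We can therefore fix $\varepsilon>0$, independently of $\sigma$, such that for small $|y|$ and $|p|=1$ the value of $H_1$ and the eigenvalues of $\nabla_p^2H_1$ on $p^\perp$ lie in $[1/2,2]$. By homogeneity, $H_1-|p|/2$ and $2|p|-H_1$ are then convex in $p$. Thus $H_1(x,\cdot)$ is the support function of a convex body which has $\bar B(0,1/2)$ as a Minkowski summand and is itself a summand of $\bar B(0,2)$. This body satisfies (F5) with $a=1/2$ and $b=2$.

\textbf{Step 3.} \textit{Reachable sets in the model.} Let $\alpha=(s,y)$ with $|y|$ small. For $i=0,1$, let $A_i$ be the set reached from $\alpha$ within time $\sigma^2$ by the system with Hamiltonian $H_i$. The set $A_0$ is a small closed geodesic ball. Its boundary $\Sigma$ is an embedded sphere, which consists of the base points of $\phi^{\sigma^2}(\alpha,p)$, $p\ne0$.

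The Hamiltonian $H_1$ defines a smooth, strongly convex Finsler metric. A boundary point of $A_1$ is the end of a minimizing geodesic of length $\sigma^2$ from $\alpha$, and such a geodesic is the projection of an orbit of $H_1$. By Step 2, the boundary of $A_1$ is contained in $\Sigma$. Each of the two components of $\R^n\setminus\Sigma$ is therefore contained in $A_1$ or disjoint from it. Since $A_1$ is compact and contains $\alpha$, we conclude that $A_1=A_0$.

\textbf{Step 4.} \textit{Construction of $F$ and $G$.} Let $R_j:=2^{-j}$ and $y_j:=(R_j,0,\dots,0)\in\R^{n-1}$ for $j\ge j_0$. For large $j_0$ the balls $\bar B(y_j,4R_j^2)$ are disjoint. Take a smooth $\omega:[0,\infty)\to[0,1]$ which equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$, and define $F$ by
$$H_F(x,p)^2:=|p|^2+\sum_{j\ge j_0}\omega\left(\frac{|y-y_j|}{R_j^2}\right)\left[H_0\left(\frac{y-y_j}{R_j},p\right)^2-|p|^2\right].$$
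The $j$-th term is a quadratic form in $p$. Its coefficients are $O(R_j^2)$, and their gradients are bounded uniformly in $j$. As the supports are disjoint, $F$ satisfies (F1)--(F5) with $a=1/2$ and $b=2$ when $j_0$ is large.

Given $0<r\le r_0:=R_{j_0}^3$, choose $j$ with $R_j^3/8<r\le R_j^3$. Put $R:=R_j$ and $\sigma:=\sqrt{r/R}$. Then $\sigma\le R$ and $\sigma^2\ge r^{2/3}/2$. Define
$$H_G(x,p):=H_1\left(\left(\frac sR,\frac{y-y_j}{R}\right),p\right)\qquad\text{for }|y-y_j|\le3R^2,$$
and $H_G:=H_F$ elsewhere. The two Hamiltonians differ only where $|y-y_j|\le R^2$, so $G$ satisfies (F1)--(F3) and (F5).

In the tube $|y-y_j|\le3R^2$, the systems $F$ and $G$ are the two model systems with space and time dilated by $R$, and the time $\sigma^2$ becomes $r$. A trajectory of duration at most $r$ has length at most $2r<R^2$. If it starts where $|y-y_j|\le2R^2$, it stays in the tube, and Step 3 applies. If it starts elsewhere, it never meets the set where $F\ne G$. Hence $\RR_G(r)=\RR_F(r)$.

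\textbf{Step 5.} \textit{Lower bounds.} In the model, take $y=0$, $p=(1,0)$ and $1/3\le s/\sigma^2\le2/3$. Then $H_0=1$, $E=0$, $\tau=s$ and $m\le-1/2$. By (\ref{H1}), $H_1\ge1+\varepsilon\sigma^2/4$ for small $\sigma$. Thus
$$\sup_xd_H(F(x),G(x))\ge\varepsilon\sigma^2/4\ge\varepsilon r^{2/3}/8 .$$
The model is invariant under $(y,\nu)\mapsto(-y,-\nu)$, so the maximizing velocity $\nabla_pH_1$ at these points is $(H_1,0)$. After dilation we obtain a segment of length $r/3$ along which $G$ can travel with speed at least $1+\varepsilon\sigma^2/4$. For $F$ this segment is a minimizing geodesic with unit speed. At the pair of its endpoints we therefore have $T_F-T_G\ge c\,r\sigma^2\ge c\,r^{5/3}/2$.
\end{proof}

Without the curvature conditions in (F5), even constant dynamics may be undetermined. For polytopes, Theorem \ref{Ng} leads to a complete answer. Let
$$K=\{v\in\R^n:\ \la\xi_i,v\ra\le1,\ i=1,\dots,\ell\}$$
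be a bounded polytope, where the sets $K_i:=\{v\in K:\la\xi_i,v\ra=1\}$ are its distinct facets. For a vertex $v$ put $I(v):=\{i:v\in K_i\}$. We call the facet $K_j$ \textit{free} if
$$\xi_j\notin\mathrm{span}\{\xi_i:\ i\in I(v),\ i\ne j\}\qquad\text{for every vertex $v$ of $K_j$}.$$
All facets of a polygon, a simplex or a cube are free. The $\ell^1$ ball of $\R^n$ has no free facet when $n\ge3$.

\begin{Theorem}\label{poly}
Let $F\equiv K$ and $r>0$. There is a multifunction $G\ne F$ satisfying (\ref{same}) if and only if $K$ has a free facet. In that case $G$ can be chosen so that $\sup_xd_H(K,G(x))$ is a positive number independent of $r$.
\end{Theorem}
\begin{proof}
Replacing $G(x)$ by $G(rx)$ reduces both assertions to the case $r=1$. Note that $\RR_F(1)=\{(\alpha,\beta):\beta-\alpha\in K\}$.

Assume that $K$ has no free facet and that $G$ satisfies (\ref{same}). For $v\in K_i$, the vector $(-\xi_i,\xi_i)$ is normal to $\RR_F(1)$ at $(x,x+v)$. By Theorem \ref{Ng}(i), $H_G(\cdot,\xi_i)$ is invariant under the additive group generated by $K_i$, which is $\{w:\la\xi_i,w\ra\in\mathbb Z\}$. Thus $H_G(x,\xi_i)=g_i(\la\xi_i,x\ra)$ for a Lipschitz, $1$-periodic function $g_i$.

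Along a trajectory of $G$, the function $s_i:=\la\xi_i,x(\cdot)\ra$ satisfies $\dot s_i\le g_i(s_i)$. By Theorem \ref{exist}(i), equality holds for some trajectory from any point. By (\ref{same}), the largest possible increase of $s_i$ within time $1$ is exactly $1$, from any initial value. Comparison for scalar equations gives
$$g_i>0\qquad\text{and}\qquad\int_0^1\frac{ds}{g_i(s)}=1 .$$
Let $v$ be a vertex and $x\in\R^n$. A trajectory of $G$ from $x$ to $x+v$ within time $1$ increases each $s_i$, $i\in I(v)$, by $1$. Hence its duration is $1$, and
\begin{equation}\label{active}
\dot s_i=g_i(s_i)\quad\text{a.e.},\qquad i\in I(v).
\end{equation}
Fix $j$. Since $K_j$ is not free, it has a vertex $v$ with $\xi_j=\sum_{i\in I(v)\setminus\{j\}}c_i\xi_i$. By (\ref{active}) and continuity at the initial time,
$$g_j(\la\xi_j,x\ra)=\sum_{i\in I(v)\setminus\{j\}}c_i\,g_i(\la\xi_i,x\ra)\qquad\text{for all }x\in\R^n .$$
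None of these $\xi_i$ is parallel to $\xi_j$, so some $e\perp\xi_j$ is orthogonal to none of them. The mean of the right-hand side over the line $x+\R e$ does not depend on $x$. Hence $g_j$ is constant, and so $g_j\equiv1$. As $j$ is arbitrary, $G(x)\subset K$. Moreover, for every vertex $v$, (\ref{active}) now says that the trajectory has velocity $v$. By continuity $v\in G(x)$, and therefore $G(x)=K$.

Conversely, let $K_j$ be free and put $P:=\{w:\la\xi_i,w\ra\le1\text{ for all }i\ne j\}$. For each vertex $v$ of $K_j$ choose $e_v$ with $\la\xi_j,e_v\ra=1$ and $\la\xi_i,e_v\ra=0$ for $i\in I(v)\setminus\{j\}$. Take $\rho\in(0,1)$ so small that $v+[-2\rho,2\rho]e_v\subset P$ for these vertices, and that $\la\xi_j,v\ra\le1-2\rho$ for all other vertices. If $w\in K$ and $\la\xi_j,w\ra\ge1-\rho$, then $w$ is a convex combination of vertices in which those of $K_j$ have total weight at least $1/2$. The corresponding weighted mean $e$ of the vectors $e_v$ satisfies
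\begin{equation}\label{slide}
\la\xi_j,e\ra=1,\qquad w+[-\rho,\rho]e\subset P .
\end{equation}
For small $\varepsilon>0$ define
$$g(s):=\frac1{1+\varepsilon\cos2\pi s},\qquad G(x):=\{w\in P:\ \la\xi_j,w\ra\le g(\la\xi_j,x\ra)\}.$$
Then $G\ne F$ and $G(x)\subset2K$. If $g,g'$ are the values of $g$ corresponding to $x,x'$, then $G(x)\subset\max\{1,g/g'\}\,G(x')$. Hence $G$ satisfies (F1)--(F3). Since $\int_0^1ds/g=1$, we have $\RR_G(1)\subset\RR_F(1)$.

For the reverse inclusion, let $\alpha\in\R^n$, $w\in K$ and $\omega:=\la\xi_j,w\ra$. If $\omega<1-\rho$, then the constant velocity $w$ is admissible for $G$. Otherwise put $s_0:=\la\xi_j,\alpha\ra$ and $\kappa:=\int_{s_0}^{s_0+\omega}ds/g\le1$. The solution of $\dot s=\kappa g(s)$, $s(0)=s_0$, satisfies $s(1)=s_0+\omega$ and $|\dot s-\omega|\le3\varepsilon\le\rho$. By (\ref{slide}), the equation $\dot x=w+(\dot s-\omega)e$ with $x(0)=\alpha$ defines a trajectory of $G$, and $x(1)=\alpha+w$. Thus $\RR_G(1)=\RR_F(1)$.
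\end{proof}

\begin{Remark}
Suppose, in Theorem \ref{main}, that $G$ is known in advance to be $L'$-Lipschitz. Then Lemma \ref{zero} and the boundedness of $\lambda$ give $\sup d\le C(L+L')r$. This order is also sharp. Indeed, take $\varepsilon=\sigma$ in the proof of Theorem \ref{sharp}. By (\ref{H1}), the derivatives of $H_G-H_F$ in $x$ are $O(\varepsilon/R)=O(1)$ for $|p|=1$, while $\sup d\ge\sigma^3/4\ge cr$. Thus a common Lipschitz bound improves the exponent from $2/3$ to $1$, but does not restore uniqueness.
\end{Remark}

\end{document}
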